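\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,hyperref}

\newcommand{\ip}[2]{\langle #1 , #2 \rangle}
\newcommand{\st}{\operatorname{s.t.}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\matr}[1]{\begin{bmatrix} #1 \end{bmatrix}}
\newcommand{\Sym}{\mathbb S}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{^{\top}}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{The maximum $k$-colorable subgraph problem:\\ a short proof of the symmetry reduction on colors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum $k$-colorable subgraph (M$k$CS) problem asks how many vertices of a graph can be covered by $k$ stable sets.
Kuryatnikova, Sotirov and Vera proved that two vector lifting relaxations of this problem are equivalent to a strictly feasible semidefinite program whose size does not depend on $k$.
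We give a short, self-contained proof of their theorem.
It passes once around the three programs, by deleting, adding and splitting Gram vectors.
It needs no averaging over color permutations, no block diagonalization, no Schur complement and no auxiliary lemma.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the maximum $k$-colorable subgraph (M$k$CS) problem one is given a graph and $k$ colors, and has to color as many vertices as possible while keeping every color class stable.
With one color this is the maximum stable set problem, and the problem is NP-hard for every fixed $k$, see \cite{LY}.

Kuryatnikova, Sotirov and Vera \cite{KSV} derived semidefinite programming (SDP) bounds for the M$k$CS problem by vector lifting and by matrix lifting.
For a graph on $n$ vertices, their two strongest vector lifting relaxations have matrix variables of orders $n(k+1)$ and $nk$.
Their main theorem \cite[Theorem~3]{KSV} says that both are equivalent to a strictly feasible program with two SDP constraints, of orders $n$ and $n+1$.
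In later work, Barkel and Sotirov \cite{BS} strengthened the matrix lifting bound by cutting planes, Carli Silva et al.\ \cite{CCOT} related it to a $k$-fold theta body, and Coutinho and Higino \cite{CH} proved the conjecture of \cite{KSV} that it is at least as strong as the generalized $\vartheta'$-number.

The only proof of the main theorem that we know of is the original one, which has four parts.
First, the two large relaxations are compared in both directions by means of a transformation matrix, following Rendl and Sotirov \cite{RS}.
Second, a feasible matrix is averaged over the $k!$ permutations of the colors.
Third, the SDP constraint on the average is rewritten with a Schur complement and the block diagonalization lemma of Gvozdenovi\'c and Laurent \cite[Lemma~2.8]{GL}.
Fourth, a strictly feasible point is found by perturbing a matrix whose positive definiteness is a separate lemma.
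Related reductions were obtained earlier for the max-$k$-cut problem \cite{KPW} and for the $\vartheta$-number of a Cartesian product with a complete graph \cite{GL}.

The tools that we use instead are known.
Representing colors by the vertices of a regular simplex goes back to Karger, Motwani and Sudan \cite{KMS} and to Frieze and Jerrum \cite{FJ}.
The closest precedent is the proof of Theorem~6 in Cubitt et al.\ \cite{CMRSSW}, which passes by explicit formulas between vector colorings and orthogonal decompositions of a unit vector.
For a complete target graph, their construction is the special case of our Step~3 in which no vertex is left uncolored.
The linear dependence in our Step~1 is the familiar null space of a vector lifting relaxation, see \cite{WZ,KSV}.

\medskip
\noindent\textbf{Outline and main results}
\medskip

We prove \cite[Theorem~3]{KSV} in full by a cycle of three constructions.
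The first deletes the Gram vectors of the slack variables.
The second adds up the $k$ vectors of each vertex.
The third splits one vector per vertex into $k$ vectors, and restores the slack vector.

Since the cycle closes, no separate passage from the smaller of the two large relaxations to the larger one is needed.
Since vectors can be added in any feasible solution, we neither show that color-invariant solutions suffice nor characterize when they are positive semidefinite.
Strict feasibility follows from one limit.
The argument includes the case $k=1$, where the formula used in \cite{KSV} for the reduced variable divides by zero.
The theorem and the reduced program are due to \cite{KSV}; our contribution is the shorter route.

Section~\ref{sec:form} recalls the integer model.
Section~\ref{sec:vec} states the vector lifting relaxations and proves the theorem.
Section~\ref{sec:mat} treats matrix lifting in the same way, and Section~\ref{sec:concl} concludes.

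\medskip
\noindent\textbf{Notation.}
We write $[m]=\{1,\dots,m\}$, and $\Sym^n$ for the real symmetric matrices of order $n$.
The relations $A\ge0$ and $A\succeq0$ mean that $A$ is entrywise non-negative and positive semidefinite, respectively, and $\diag(A)$ is the vector of diagonal entries.
The symbols $I$, $J$, $e$ and $u_r$ stand for the identity matrix, the all-ones matrix, the all-ones vector and the $r$-th standard basis vector, and $\delta_{rl}$ is the Kronecker delta.
The standard inner product of vectors or matrices is $\ip{\cdot}{\cdot}$.
For vectors, $(a,b)$ is the concatenation and $c\otimes b$ is the Kronecker product, so that $\ip{c\otimes b}{c'\otimes b'}=\ip{c}{c'}\ip{b}{b'}$.
Recall that a symmetric matrix is positive semidefinite if and only if it is the Gram matrix of some list of vectors.

\section{Problem formulation}\label{sec:form}

Fix a simple graph $G=([n],E)$ and an integer $k\ge1$.
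Let the binary variable $x_i^r$ indicate that vertex $i$ receives color $r$.
The M$k$CS problem reads
\[
\max\Big\{\sum_{r\in[k]}\sum_{i\in[n]}x_i^r \ :\ x_i^rx_j^r=0\ \ (\{i,j\}\in E,\ r\in[k]),\quad \sum_{r\in[k]}x_i^r\le1\ \ (i\in[n])\Big\}.
\]
The slack $x_i^{k+1}=1-\sum_{r\in[k]}x_i^r$ acts as an extra color, which marks the uncolored vertices and has no edge constraints.

We call two relaxations \emph{equivalent} if every feasible solution of either one yields a feasible solution of the other with the same objective value.
A relaxation is \emph{strictly feasible} if at some feasible point all SDP constraints hold with positive definite matrices and all linear inequalities are strict.
As usual, this excludes the sign constraints on entries that the equality constraints fix to zero.

\section{Vector lifting SDP relaxations}\label{sec:vec}

Vector lifting replaces the product $x_i^rx_j^l$ by the entry $Y_{ij}^{rl}$ of a symmetric matrix $Y$ with $n\times n$ blocks $Y^{rl}$.
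The indices $i,j$ always range over $[n]$, and we set
\[
\widehat Y=\matr{1&\diag(Y)\tr\\ \diag(Y)&Y}.
\]
The first relaxation of \cite{KSV} keeps the extra color:
\begin{align}
\max_{Y\in\Sym^{n(k+1)}}\quad &\sum_{r\in[k]}\ip{I}{Y^{rr}} \label{P1}\\
\st\quad &Y_{ij}^{rr}=0 \quad\text{for } \{i,j\}\in E,\ r\in[k],\nonumber\\
&\sum_{r\in[k+1]}Y_{ii}^{rr}=1 \quad\text{for all } i,\nonumber\\
&Y_{ii}^{rl}=0 \quad\text{for all } i \text{ and distinct } r,l\in[k+1],\nonumber\\
&Y\ge0,\quad \widehat Y\succeq0.\nonumber
\end{align}
The second omits it, and has instead the linearizations of $x_i^{k+1}x_j^{k+1}\ge0$ and $x_i^lx_j^{k+1}\ge0$:
\begin{subequations}\label{P2}
\begin{align}
\max_{Y\in\Sym^{nk}}\quad &\sum_{r\in[k]}\ip{I}{Y^{rr}}\nonumber\\
\st\quad &Y_{ij}^{rr}=0 \quad\text{for } \{i,j\}\in E,\ r\in[k],\label{P2edge}\\
&Y_{ii}^{rl}=0 \quad\text{for all } i \text{ and distinct } r,l\in[k],\label{P2orth}\\
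&Y\ge0,\quad \widehat Y\succeq0,\label{P2cone}\\
&1-\sum_{r\in[k]}Y_{ii}^{rr}-\sum_{r\in[k]}Y_{jj}^{rr}+\sum_{r,l\in[k]}Y_{ij}^{rl}\ge0 \quad\text{for } i>j,\label{P2one}\\
&Y_{ii}^{ll}-\sum_{r\in[k]}Y_{ij}^{lr}\ge0 \quad\text{for } i\ne j,\ l\in[k].\label{P2two}
\end{align}
\end{subequations}
(See Remark~\ref{rem:index} for the order of the superscripts in \eqref{P2two}.)
In both programs, $\widehat Y\succeq0$ says precisely that there are vectors $v$ and $v_i^r$ with
\begin{equation}\label{gram}
\ip{v}{v}=1,\qquad \ip{v}{v_i^r}=Y_{ii}^{rr},\qquad \ip{v_i^r}{v_j^l}=Y_{ij}^{rl}.
\end{equation}
Given such vectors, we write $s_i=v_i^1+\dots+v_i^k$.

\subsection{Symmetry reduction on colors}

\begin{theorem}[{\cite[Theorem~3]{KSV}}]\label{thm:main}
For every graph $G$ and every integer $k\ge1$, each of \eqref{P1} and \eqref{P2} is equivalent to the program
\begin{subequations}\label{R}
\begin{align}
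\theta_k^1(G)=\max_{Z,X\in\Sym^n}\quad &\ip{I}{Z}\nonumber\\
\st\quad &Z_{ij}=0 \quad\text{for } \{i,j\}\in E,\label{Redge}\\
&X_{ii}=0 \quad\text{for all } i,\label{Rorth}\\
&Z\ge0,\quad X\ge0,\label{Rsign}\\
&Z-X\succeq0,\label{Rdiff}\\
&\matr{1&\diag(Z)\tr\\ \diag(Z)&S}\succeq0,\label{Rsum}\\
&1-Z_{ii}-Z_{jj}+S_{ij}\ge0 \quad\text{for } i>j,\label{Rone}\\
&Z_{ii}-S_{ij}\ge0 \quad\text{for } i\ne j,\label{Rtwo}
\end{align}
\end{subequations}
in which $S$ abbreviates $Z+(k-1)X$. Moreover, \eqref{R} is strictly feasible.
\end{theorem}

\begin{proof}
We map feasible solutions along the cycle $\eqref{P1}\to\eqref{P2}\to\eqref{R}\to\eqref{P1}$.
Each map keeps the matrix $Z=\sum_{r\in[k]}Y^{rr}$, and hence the objective value.

\medskip
\noindent\emph{Step 1: from \eqref{P1} to \eqref{P2}, by deleting.}
Let $Y$ be feasible for \eqref{P1}, with vectors as in \eqref{gram}. Then $v_i^{k+1}=v-s_i$, because
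\[
\Big\|v-\sum_{r\in[k+1]}v_i^r\Big\|^2=1-2\sum_{r\in[k+1]}Y_{ii}^{rr}+\sum_{r,l\in[k+1]}Y_{ii}^{rl}=1-2+1=0.
\]
So the left-hand sides of \eqref{P2one} and \eqref{P2two} are
\[
\ip{v-s_i}{v-s_j}=Y_{ij}^{k+1,k+1}\ge0 \qquad\text{and}\qquad \ip{v_i^l}{v-s_j}=Y_{ij}^{l,k+1}\ge0.
\]
Constraints \eqref{P2edge}--\eqref{P2cone} are inherited from \eqref{P1}, so deleting the last block row and column of $Y$ leaves a feasible solution of \eqref{P2}.

\medskip
\noindent\emph{Step 2: from \eqref{P2} to \eqref{R}, by adding.}
Let $Y$ be feasible for \eqref{P2}, with vectors as in \eqref{gram}. Define the symmetric matrices
\[
Z=\sum_{r}Y^{rr},\qquad X=\frac1{k-1}\sum_{r\ne l}Y^{rl}\qquad(X=0\text{ if }k=1),
\]
so that $S=\sum_{r,l}Y^{rl}$.
Constraints \eqref{Redge}--\eqref{Rsign} follow by summing \eqref{P2edge}, \eqref{P2orth} and $Y\ge0$ over the colors.
Constraint \eqref{Rone} is \eqref{P2one}, and \eqref{Rtwo} is the sum of \eqref{P2two} over $l$.
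The matrix in \eqref{Rsum} is the Gram matrix of $v,s_1,\dots,s_n$.
Finally,
\[
(k-1)(Z-X)=\sum_{r<l}\big(Y^{rr}+Y^{ll}-Y^{rl}-Y^{lr}\big),
\]
and each summand is the Gram matrix of the vectors $v_i^r-v_i^l$, $i\in[n]$.
This gives \eqref{Rdiff} for $k\ge2$, while $Z-X=Y\succeq0$ for $k=1$.

\medskip
\noindent\emph{Step 3: from \eqref{R} to \eqref{P1}, by splitting.}
Let $(Z,X)$ be feasible for \eqref{R}.
Take Gram vectors $a,a_1,\dots,a_n$ for the matrix in \eqref{Rsum}, and $b_1,\dots,b_n$ for $Z-X$.
The vectors $c_r=\sqrt k\,(u_r-e/k)\in\R^k$ satisfy $\ip{c_r}{c_l}=k\delta_{rl}-1$. Put
\[
v=(a,0),\qquad v_i^r=\tfrac1k\,(a_i,\ c_r\otimes b_i)\quad(r\in[k]),\qquad v_i^{k+1}=(a-a_i,\ 0),
\]
and let $Y$ be the Gram matrix of all the $v_i^r$. For $r,l\in[k]$,
\begin{align*}
Y^{rl}&=\tfrac1{k^2}\big(S+(k\delta_{rl}-1)(Z-X)\big)=
\begin{cases}Z/k&\text{if } r=l,\\ X/k&\text{if } r\ne l,\end{cases}\\
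Y_{ij}^{r,k+1}&=(Z_{ii}-S_{ij})/k,\\
Y_{ij}^{k+1,k+1}&=1-Z_{ii}-Z_{jj}+S_{ij}.
\end{align*}
For $i\ne j$ these entries are non-negative by \eqref{Rsign}, \eqref{Rtwo} and \eqref{Rone}, and the edge constraints hold by \eqref{Redge}.
For $i=j$ we have $X_{ii}=0$ and $S_{ii}=Z_{ii}$.
Thus $v_i^1,\dots,v_i^{k+1}$ are pairwise orthogonal, with squared norms
\[
Z_{ii}/k,\ \dots,\ Z_{ii}/k,\ 1-Z_{ii}.
\]
These numbers sum to one, and they are also the inner products of $v_i^1,\dots,v_i^{k+1}$ with the unit vector $v$.
Hence \eqref{gram} holds and $Y$ is feasible for \eqref{P1}.

\medskip
\noindent\emph{Strict feasibility.}
Let $A$ be the adjacency matrix of the complement of $G$, and for $t>0$ take
\[
Z=tI+t^2A,\qquad X=t^2(J-I).
\]
Then \eqref{Redge} and \eqref{Rorth} hold, and all other entries of $Z$ and $X$ are positive.
Divide \eqref{Rdiff} and \eqref{Rtwo} by $t$, and divide the last $n$ rows and columns in \eqref{Rsum} by $\sqrt t$; this does not affect strictness.
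As $t\to0$, the left-hand sides of \eqref{Rdiff}--\eqref{Rtwo} now tend to $I_n$, $I_{n+1}$, $1$ and $1$.
So $(Z,X)$ is strictly feasible for all small $t>0$.
\end{proof}

\begin{remark}\label{rem:index}
Inequality (14) of \cite{KSV} is printed with $Y_{ij}^{rl}$ where \eqref{P2two} has $Y_{ij}^{lr}$.
Our form is the one that is valid for all colorings, and it is the one used in the proof of \cite[Theorem~2]{KSV}.
Theorem~\ref{thm:main} holds for the printed form too.
Indeed, Step~2 uses only the sum of these inequalities over $l$, which is the same for both forms.
Conversely, Step~3 followed by Step~1 produces a matrix with $Y^{rl}=Y^{lr}$, on which the two forms agree.
\end{remark}

\begin{remark}
Steps~2 and~3, with the vectors $v_i^{k+1}$ left out, show that \eqref{P2} without \eqref{P2one}, \eqref{P2two} is equivalent to \eqref{R} without \eqref{Rone}, \eqref{Rtwo}.
This is the bound $\theta_k^2(G)$ of \cite{KSV}.
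Since every step keeps $Z$, all these equivalences hold for any objective that depends only on $Z$, for instance with vertex weights.
\end{remark}

\section{Matrix lifting SDP relaxations}\label{sec:mat}

The same vectors give the companion reduction for matrix lifting.
Its original proof is already short, and we include it only so that both reductions are covered.
Let $\mathcal Z$ be the set of $Z\in\Sym^n$ with $Z\ge0$, $\diag(Z)\le e$, and $Z_{ij}=0$ for $\{i,j\}\in E$.
The matrix lifting relaxation of \cite{KSV} is
\begin{equation}\label{M}
\max\Big\{\ip{I}{Z}:\ Z\in\mathcal Z,\ W\in\R^{n\times k},\ W\ge0,\ We=\diag(Z),\ \matr{I_k&W\tr\\ W&Z}\succeq0\Big\}.
\end{equation}

\begin{theorem}[{\cite[Theorem~5]{KSV}}]
The program
\begin{equation}\label{MR}
\theta_k^3(G)=\max\Big\{\ip{I}{Z}:\ Z\in\mathcal Z,\ \matr{k&\diag(Z)\tr\\ \diag(Z)&Z}\succeq0\Big\}
\end{equation}
is strictly feasible and equivalent to \eqref{M}.
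\end{theorem}

\begin{proof}
If $f_1,\dots,f_k,a_1,\dots,a_n$ are Gram vectors for the block matrix in \eqref{M}, then $\sum_rf_r,a_1,\dots,a_n$ are Gram vectors for the one in \eqref{MR}.
Conversely, let $f,a_1,\dots,a_n$ be Gram vectors for the block matrix in \eqref{MR}.
With $c_r$ as in Step~3, the $k$ vectors $(f/k,\ c_r/\sqrt k)$ are orthonormal, and each has inner product $Z_{ii}/k$ with $(a_i,0)$.
So $W_{ir}=Z_{ii}/k$ completes $Z$ to a feasible solution of \eqref{M}.
Finally, $Z=tI+t^2A$ is strictly feasible for small $t>0$, because the block matrix in \eqref{MR}, rescaled as before, tends to the diagonal matrix with entries $k,1,\dots,1$.
\end{proof}

\section{Conclusion}\label{sec:concl}

The two SDP constraints of the reduced program \eqref{R} can be read off from any solution of a vector lifting relaxation.
Constraint \eqref{Rsum} records the sums of the color vectors at each vertex, and \eqref{Rdiff} records their differences.
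Conversely, Gram vectors for these two constraints, combined with a regular simplex, give the color-invariant solution of \cite{KSV} together with its slack blocks.
With the identity $v_i^{k+1}=v-s_i$, this accounts for the equivalence of all three programs.

\end{document}
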